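# A short proof of quantum Fisher efficiency for online natural gradient descent via averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian learning and variational Gibbs sampling both minimize a quantum relative entropy over a family of mixed states. Sbahi et al. state that online natural gradient descent in the Bogoliubov-Kubo-Mori metric is quantum Fisher efficient for both tasks: it induces observables that asymptotically attain the generalized quantum Cramér-Rao bound. We give a short proof under the same hypotheses. With learning rate $1/j$, the induced observables are averages of orthogonal terms, so Pythagoras' theorem controls their distance from the bound. This also gives the stated $O(1/j^2)$ remainder, for locally unbiased observables along the expected update. The original formulation needs two repairs, and we show that both are necessary. We also show that the statement is false if read as a claim about the ordinary covariance of the random iterates, and we prove a replacement for convergent sample paths.

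## I. Introduction

An online learning rule can be judged as a statistical estimator. After $j$ steps it has seen about $j$ samples, and one asks whether its error meets the Cramér-Rao bound. Amari [2] argued that classical natural gradient descent with learning rate $1/j$ does so; see [3, 4] for discussion of that argument. Rigorous classical results belong to the theory of recursive estimation [5–8].

Natural gradient methods have since been developed for pure states [9] and mixed states [10, 11]. In quantum estimation, adaptive maximum likelihood is known to be asymptotically efficient [12]. Sbahi et al. [1] connected these subjects through the Bogoliubov-Kubo-Mori (BKM) metric. Their main result is stated informally as Theorem IV.1 and formally as Theorem D.4. It says that, under convergence in expectation, the online rule induces a dynamical equation on observables whose solutions asymptotically attain the generalized quantum Cramér-Rao bound (QCRB).

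Their argument, the only one we know for this statement, follows Amari's. It derives a convergence rate, expands the covariance over one step, estimates a cross term, and solves the resulting recursion asymptotically. The second loss is handled through a Baker-Campbell-Hausdorff expansion.

In this work we solve for the observables exactly and take the covariance afterwards. The ingredients have precedents. Telescoping a recursive estimator against a linear statistic is a classical device, and the closest instance we know is Lemma 3.1 of Sharia [7]. The inner-product view of the QCRB follows Petz [13, 14], and efficient BKM observables appear in Hasegawa [15]. Our contribution is to combine these on independent copies of the target state.

## II. Overview of contributions

### A. Efficiency from one identity

We prove Theorem D.4 of [1] under its own hypotheses, for both losses and arbitrary initial observables. The proof is one telescoping sum followed by orthogonality. It needs no convergence rate, covariance recursion or expansion of the loss. A short rate estimate is used only to obtain the $O(1/j^2)$ remainder of Theorem IV.1 of [1]. The complete argument is in Appendices A and B.

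### B. Scope of the statement

Three points in [1] cannot be taken literally. Appendix C gives a one-qubit example for each.

1. **The printed dynamical equation needs repair.** Its solutions can have divergent covariance. We let each step act on a fresh copy and add one mean-zero term. The repaired equation produces the covariance recursion that [1] actually uses.
2. **The $O(1/j^2)$ remainder needs the bias matrix.** One must either keep this matrix in the QCRB or rescale the observables to be locally unbiased. Otherwise the remainder can have order $(\log j)/j^2$.
3. **The covariance is that of the observables**, as in the formal theorem of [1]. The corresponding claim for the random iterates is false, even for a classical coin.

Appendix D proves a statement that does hold for the random iterates. The main proof does not depend on Appendices C and D.

## III. Background

### A. Models and loss functions

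Let $\theta\mapsto\rho_\theta$ be a smooth map from $\mathbb R^d$ to the invertible density operators on a finite-dimensional space. The target is $\sigma=\rho_{\Omega^*}$. The loss $\mathcal L(\theta)$ is $D(\sigma\Vert\rho_\theta)$ for learning and $D(\rho_\theta\Vert\sigma)$ for Gibbs sampling, where $D(\rho\Vert\tau)=\operatorname{tr}[\rho(\log\rho-\log\tau)]$.

The logarithmic derivatives and the BKM information matrix are

$$
L_k(\theta)=\partial_k\log\rho_\theta,\qquad 
\mathcal I(\theta)_{kl}=\operatorname{tr}[(\partial_k\rho_\theta)L_l(\theta)].\tag{1}
$$

Write $\mathcal I_*=\mathcal I(\Omega^*)$ and $\mathcal R_\tau(X)=\int_0^1\tau^sX\tau^{1-s}ds$. Duhamel's formula for the derivative of an exponential, and its trace, give

$$
\partial_k\rho_\theta=\mathcal R_{\rho_\theta}(L_k(\theta)),\qquad 
\operatorname{tr}[\rho_\theta L_k(\theta)]=0.\tag{2}
$$

In particular, $\mathcal I(\theta)$ is symmetric.

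### B. Generalized covariance

For Hermitian operators on $n$ copies, set

$$\langle X,Y\rangle=\operatorname{tr}[X\,\mathcal R_{\sigma^{\otimes n}}(Y)].$$

This is a real inner product, because in an eigenbasis $\mathcal R$ multiplies matrix entries by positive symmetric weights. For $d$-tuples of observables, $\langle X,Y\rangle$ is the matrix with entries $\langle X_k,Y_l\rangle$, and $\|X\|^2=\sum_k\langle X_k,X_k\rangle$. We write $X^{(j)}$ for $X$ acting on copy $j$, and identify scalars with multiples of the identity.

A tuple $A$ with mean $\mu=\operatorname{tr}[\sigma^{\otimes n}A]$ has generalized covariance and bias matrix

$$
\operatorname{Cov}(A)=\langle A-\mu,A-\mu\rangle,\qquad 
J(A)_{kl}=\partial_l\operatorname{tr}[\rho_\theta^{\otimes n}A_k]\big|_{\theta=\Omega^*}.\tag{3}
$$

As in [1], $A$ is called *locally unbiased* if $J(A)=\mathbb 1$. The generalized QCRB, reproved in Appendix A, is

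$$
\operatorname{Cov}(A)\succeq\tfrac1n\,J(A)\,\mathcal I_*^{-1}J(A)^{\mathsf T}.\tag{4}
$$

### C. Online natural gradient descent

Given an unbiased single-sample estimate $\tilde h$ of $\nabla\mathcal L$, the online rule is

$$
\Omega_{j+1}=\Omega_j-\tfrac1j\,\mathcal I(\Omega_j)^{-1}\tilde h(\Omega_j),\qquad j\ge1.\tag{5}
$$

Replacing $\tilde h$ by its mean gives the *expected update*

$$
\theta_{j+1}=\theta_j-\tfrac1j\,\mathcal I(\theta_j)^{-1}\nabla\mathcal L(\theta_j).\tag{6}
$$

The argument in [1] treats $\mathbb E\,\Omega_j$ as a solution of (6). Since the update is nonlinear, this need not hold, and we do not assume it.

## IV. Efficiency of the online rule

### A. The induced dynamical equation

Define the preconditioned logarithmic derivative and its centered version,

$$
S(\theta)=\mathcal I(\theta)^{-1}L(\theta),\qquad 
N(\theta)=S(\theta)-\operatorname{tr}[\sigma S(\theta)].\tag{7}
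$$

Let $(\theta_j)$ be a deterministic trajectory, such as $\mathbb E\,\Omega_j$ or a solution of (6). Start from any tuple $A_1$ with mean $\theta_1$, acting on a copy labelled $0$. The induced equation is

$$
A_{j+1}-\theta_{j+1}=\big(1-\tfrac1j\big)(A_j-\theta_j)+\tfrac1j\,N(\theta_j)^{(j)}.\tag{8}
$$

By induction, $A_j$ has mean $\theta_j$, so taking quantum expectations recovers the parameter dynamics. We use (8) for both losses. The loss enters only through the trajectory.

To compare with [1], take the learning loss and a solution of (6). Then $\nabla\mathcal L=-\operatorname{tr}[\sigma L]$, and (8) becomes

$$
A_{j+1}=A_j+\tfrac1j\,S(\theta_j)^{(j)}-\tfrac1j\,(A_j-\theta_j).\tag{9}
$$

The equation printed in [1] consists of the first two terms, on a single copy. The last term has mean zero. It is the linearized response of the natural gradient step to a displacement of the estimator, and Remark C.4 shows that its coefficient is forced. With it, $V_j=\operatorname{Cov}(A_j)$ satisfies

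$$V_{j+1}=(1-\tfrac1j)^2V_j+\tfrac1{j^2}\operatorname{Cov}(N(\theta_j)).$$

This is an exact form of the recursion in [1], although our proof will not use it.

### B. Fisher efficiency

Quantum Fisher efficiency is the relation

$$
\operatorname{Cov}(A_j)=\tfrac1j\,\mathcal I_*^{-1}+O(1/j^2).\tag{QFE}
$$

The next two statements are made precise and proved in Theorem B.3.

**Theorem IV.1.** *Let $\mathcal I(\theta)$ be nonsingular everywhere, and let $\mathbb E\,\Omega_j\to\Omega^*$ for the learning loss. Then the induced observables asymptotically attain the QCRB, from any initial choice. Along the expected update they attain it up to $O(1/j^2)$, and their locally unbiased rescalings satisfy (QFE).*

**Corollary IV.2.** *The same holds for the Gibbs sampling loss.*

The reason is that (8) is the recursion for a running average. The averaged terms are centered and act on different copies, so they are orthogonal. They approach the efficient observable $S(\Omega^*)$ as $\theta_j\to\Omega^*$.

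## V. Discussion & Outlook

Ref. [1] asks whether its result extends to other metrics, in particular the Bures-Helstrom metric. At the level of the induced equation (8), it does. For the monotone metric with Morozova-Čencov function $f$, the map $\mathcal R_\tau$ multiplies matrix entries by $\tau_bf(\tau_a/\tau_b)$ [14]. Define $L$ by the first identity in (2). It is smooth because $f$ is analytic. The weights are homogeneous of degree one, so identity (A1) below still holds. Appendices A and B then apply to any smooth loss with a critical point at $\Omega^*$ and Hessian $\mathcal I_*$ there, since (B1) becomes Taylor's theorem.

As in [1], the observables are an analytic device, and their construction depends on the target. Moreover, the BKM covariance is generally not the covariance of measurement outcomes. Passing from this theorem to a sample complexity bound therefore requires a separate argument, and we make no such claim here.

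## References

[1] F. M. Sbahi, A. J. Martinez, S. Patel, D. Saberi, J. H. Yoo, G. Roeder and G. Verdon, *Provably efficient variational generative modeling of quantum many-body systems via quantum-probabilistic information geometry*, arXiv:2206.04663.

[2] S. Amari, *Natural gradient works efficiently in learning*, Neural Comput. **10**, 251 (1998).

[3] J. Martens, *New insights and perspectives on the natural gradient method*, arXiv:1412.1193.

[4] Y. Ollivier, *Online natural gradient as a Kalman filter*, Electron. J. Stat. **12**, 2930 (2018).

[5] M. B. Nevel'son and R. Z. Has'minskii, *Stochastic Approximation and Recursive Estimation*, Transl. Math. Monogr. **47**, AMS.

[6] V. Fabian, *On asymptotically efficient recursive estimation*, Ann. Statist. **6**, 854 (1978).

[7] T. Sharia, *Recursive parameter estimation: asymptotic expansion*, Ann. Inst. Statist. Math. **62**, 343 (2010); arXiv:0705.1783.

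[8] J. Zhou and S. Said, *Fast, asymptotically efficient, recursive estimation in a Riemannian manifold*, arXiv:1805.06811.

[9] J. Stokes, J. Izaac, N. Killoran and G. Carleo, *Quantum natural gradient*, Quantum **4**, 269 (2020).

[10] B. Koczor and S. C. Benjamin, *Quantum natural gradient generalised to noisy and non-unitary circuits*, arXiv:1912.08660.

[11] D. Patel and M. M. Wilde, *Natural gradient and parameter estimation for quantum Boltzmann machines*, arXiv:2410.24058.

[12] A. Fujiwara, *Strong consistency and asymptotic efficiency for adaptive quantum estimation problems*, J. Phys. A **39**, 12489 (2006).

[13] D. Petz, *Covariance and Fisher information in quantum mechanics*, arXiv:quant-ph/0106125.

[14] D. Petz and C. Ghinea, *Introduction to quantum Fisher information*, arXiv:1008.2417.

[15] H. Hasegawa, *Exponential and mixture families in quantum statistics: dual structure and unbiased parameter estimation*, Rep. Math. Phys. **39**, 49 (1997).

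[16] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press (1980).

## Appendix A: State discrimination bounds

On $n$ copies, define

$$
\Lambda_n=\sum_{j=1}^nL(\Omega^*)^{(j)},\qquad 
B_n=\tfrac1n\,\mathcal I_*^{-1}\Lambda_n=\frac1n\sum_{j=1}^nN(\Omega^*)^{(j)}.
$$

The last equality holds because $L(\Omega^*)$ has mean zero, by (2).

**Lemma A.1.** *Centered observables on different copies are orthogonal, and $\|X^{(j)}\|=\|X\|$. Moreover, $J(A)=\langle A,\Lambda_n\rangle$ and $\langle\Lambda_n,\Lambda_n\rangle=n\mathcal I_*$.*

*Proof.* From the definition of $\mathcal R$,

$$
\mathcal R_{\sigma^{\otimes n}}(X^{(j)})=\sigma^{\otimes(j-1)}\otimes\mathcal R_\sigma(X)\otimes\sigma^{\otimes(n-j)}.\tag{A1}
$$

Take the trace against $Y^{(i)}$. The result is $\langle Y,X\rangle$ if $i=j$, and $\operatorname{tr}[\sigma X]\operatorname{tr}[\sigma Y]$ otherwise. This proves the first sentence. Together with (1) and (2), it also gives $\langle\Lambda_n,\Lambda_n\rangle=n\mathcal I_*$.

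Now put $X=L_l(\Omega^*)$ in (A1) and sum over $j$. By (2) and the product rule, the sum is $\partial_l\rho_\theta^{\otimes n}$ at $\Omega^*$. Hence $J(A)=\langle A,\Lambda_n\rangle$. ∎

Thus $J(B_n)=\mathbb 1$ and $\operatorname{Cov}(B_n)=\mathcal I_*^{-1}/n$, so $B_n$ attains the QCRB exactly. The next lemma says that any tuple close to $B_n$ nearly attains it.

**Lemma A.2.** *Let $A$ be a tuple on $n$ copies with mean $\mu$ and bias matrix $J$. Put $\varepsilon=\|A-\mu-B_n\|$. Then*

$$
\|J-\mathbb 1\|_F\le\varepsilon\sqrt{n\operatorname{tr}\mathcal I_*},\qquad 
0\preceq\operatorname{Cov}(A)-\tfrac1nJ\mathcal I_*^{-1}J^{\mathsf T}\preceq\varepsilon^2\,\mathbb 1 .
$$

*Proof.* We have $J-\mathbb 1=\langle A-\mu-B_n,\Lambda_n\rangle$, so the first bound is Cauchy-Schwarz.

Let $W=A-\mu-JB_n$. Then $\langle W,\Lambda_n\rangle=0$. So $JB_n$ is the componentwise orthogonal projection of $A-\mu$ onto the span of the components of $\Lambda_n$. By Pythagoras,

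$$\operatorname{Cov}(A)=\tfrac1nJ\mathcal I_*^{-1}J^{\mathsf T}+\langle W,W\rangle.$$

The Gram matrix $\langle W,W\rangle$ is positive semidefinite with trace $\|W\|^2$. The components of $B_n$ lie in the same span, and the projection is the nearest point of that span. Hence $\|W\|\le\varepsilon$. ∎

## Appendix B: Optimality guarantees

Translate coordinates so that $\Omega^*=0$.

**Assumption B.1.** *The model is as in Section III A, $\mathcal I(\theta)$ is nonsingular for every $\theta$, and the iterates (5) satisfy $\mathbb E\,\Omega_j\to0$.*

The following proposition is needed only for the $O(1/j^2)$ remainder.

**Proposition B.2.** *For either loss,*

$$
r(\theta):=\theta-\mathcal I(\theta)^{-1}\nabla\mathcal L(\theta)=O(|\theta|^2)\quad\text{as }\theta\to0.\tag{B1}
$$

*Consequently, there is $\delta>0$ such that any sequence obeying (6) for $j\ge k$, with $|\theta_k|\le\delta$, satisfies $\theta_j=O(1/j)$.*

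*Proof.* Since $\operatorname{tr}[\rho_\theta L_l(\theta)]=0$,

$$
\partial_lD(\sigma\Vert\rho_\theta)=\operatorname{tr}[(\rho_\theta-\sigma)L_l(\theta)],\qquad
\partial_lD(\rho_\theta\Vert\sigma)=\operatorname{tr}[(\partial_l\rho_\theta)(\log\rho_\theta-\log\sigma)].
$$

Up to $O(|\theta|^2)$, we have $\rho_\theta-\sigma=\theta\cdot\nabla\rho_\theta$ and $\log\rho_\theta-\log\sigma=\theta\cdot L(\theta)$. Both gradients therefore equal $\mathcal I(\theta)\theta+O(|\theta|^2)$, which proves (B1).

Choose $K$ and $\delta$ so that $|r(\theta)|\le K|\theta|^2\le|\theta|/3$ whenever $|\theta|\le\delta$. The update (6) reads

$$j\,\theta_{j+1}=(j-1)\,\theta_j+r(\theta_j).$$

By induction, $|\theta_{j+1}|\le(1-\frac2{3j})|\theta_j|$ for $j\ge k$, so $\theta_j=O(j^{-2/3})$. Then $\sum_j|r(\theta_j)|<\infty$, and summing the last display shows that $j\,\theta_{j+1}$ is bounded. ∎

**Theorem B.3.** *Suppose Assumption B.1 holds, for either loss. Let $A_j$ solve (8) from any $A_1$ with mean $\theta_1$, and write $J_j=J(A_j)$.*

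*(a) Let $\theta_j=\mathbb E\,\Omega_j$, or let $(\theta_j)$ be any other sequence tending to $0$. Then $A_j$ has mean $\theta_j$, and*

$$J_j\to\mathbb 1,\qquad j\operatorname{Cov}(A_j)\to\mathcal I_*^{-1}.$$

*(b) Let $\theta_j\to0$ obey (6) from some step on. Such trajectories exist: for any large $k$, follow $\mathbb E\,\Omega_j$ up to step $k$ and (6) thereafter. Then*

$$\operatorname{Cov}(A_j)=\tfrac1j\,J_j\,\mathcal I_*^{-1}J_j^{\mathsf T}+O(1/j^2).$$

*For large $j$, the tuple $\tilde A_j=\theta_j+J_j^{-1}(A_j-\theta_j)$ has mean $\theta_j$, is locally unbiased, and satisfies*

$$\operatorname{Cov}(\tilde A_j)=\tfrac1j\,\mathcal I_*^{-1}+O(1/j^2).$$

*Proof.* Multiply (8) by $j$ and sum over $j=1,\dots,n$. The sum telescopes, and $A_1$ has coefficient zero:

$$
A_{n+1}-\theta_{n+1}=\frac1n\sum_{j=1}^nN(\theta_j)^{(j)}.\tag{B2}
$$

Subtract $B_n$. The terms $(N(\theta_j)-N(0))^{(j)}$ are centered, hence orthogonal by Lemma A.1. The smooth map $N$ is Lipschitz on a ball containing the trajectory. Therefore

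$$
\varepsilon_n^2:=\|A_{n+1}-\theta_{n+1}-B_n\|^2
=\frac1{n^2}\sum_{j=1}^n\|N(\theta_j)-N(0)\|^2
\le\frac C{n^2}\sum_{j=1}^n|\theta_j|^2.\tag{B3}
$$

(a) Since $\theta_j\to0$, we have $\varepsilon_n^2=o(1/n)$. Lemma A.2 gives both limits.

(b) Proposition B.2 gives the existence claim and shows that $\sum_j|\theta_j|^2<\infty$. So $\varepsilon_n^2=O(1/n^2)$. Lemma A.2 gives the first estimate, because $\frac1n-\frac1{n+1}=O(1/n^2)$. By (a), $J_j^{-1}$ exists and is bounded for large $j$. Finally, $J(\tilde A_j)=\mathbb 1$ and $\operatorname{Cov}(\tilde A_j)=J_j^{-1}\operatorname{Cov}(A_j)J_j^{-\mathsf T}$, which gives the second estimate. ∎

**Remark B.4.** Part (a) is the assertion of Theorem D.4 of [1]. If $\mathbb E\,\Omega_j$ obeys (6), as it is taken to do there, part (b) applies to $\theta_j=\mathbb E\,\Omega_j$ itself. In (b) one may also take second moments about $\Omega^*$ rather than about the mean, since this adds only $\theta_j\theta_j^{\mathsf T}=O(1/j^2)$.

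## Appendix C: Limits of the optimality guarantees

Here $d=1$ in the examples, the loss is the learning loss, and $X,Z$ are Pauli matrices. The gradient estimate is $\tilde h(\theta)=-\langle x|L(\theta)|x\rangle$, where $|x\rangle$ is an eigenvector of $\sigma$ drawn with probability equal to its eigenvalue.

**Example C.1 (the printed equation).** Fix $b>0$ and take

$$\rho_\theta\propto e^{b(Z\cos\theta+X\sin\theta)},\qquad\Omega_1=\Omega^*=0.$$

Then $\mathcal I\equiv b\tanh b$ and $S(0)=X/\tanh b$. Since $X$ has zero diagonal, $\Omega_j=0$ for all $j$, so Assumption B.1 holds. The equation $A_{j+1}=A_j+\frac1jS(\Omega_j)$ printed in [1] gives

$$A_{n+1}=A_1+\Big(\sum_{j\le n}\frac1j\Big)S(0),$$

whose covariance diverges. Fresh copies alone do not repair it, because the term $j=1$ then contributes $\mathcal I_*^{-1}$ to every later covariance.

The next two examples have the form $\rho_\theta=\frac12(\mathbb 1+g(\theta)Z)$. For such models, $\mathcal I=g'^2/(1-g^2)$ and $S=(Z-g)/g'$.

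**Example C.2 (the logarithm).** Take $g=\tanh$ and $\Omega^*=1$, and run (6) from $\theta_1=0$. Then

$$\theta_{j+1}=(1-\tfrac1j)\theta_j+\tfrac1jT(\theta_j),\qquad T(\theta)=\theta+\frac{g(1)-g(\theta)}{g'(\theta)}.$$

As $g$ is increasing and strictly concave on $[0,1]$, we have $\theta<T(\theta)<1$ on $[0,1)$. So $\theta_j$ increases, and its limit is $1$ because $\sum1/j$ diverges. Telescoping gives

$$n(1-\theta_{n+1})=\sum_{j\le n}(1-T(\theta_j))\ge1-\tanh1>0.$$

Convexity gives $\cosh^41-\cosh^4\theta\ge(\cosh^41-1)(1-\theta)$ on $[0,1]$. By (B2), there is therefore $c>0$ with

$$
\operatorname{Cov}(A_{n+1})=\frac1{n^2}\sum_{j\le n}\frac{\cosh^4\theta_j}{\cosh^21}\le\frac{\mathcal I_*^{-1}}n-\frac{c\log n}{n^2}.
$$

Thus (QFE) fails without the rescaling in Theorem B.3(b).

**Example C.3 (the random iterates).** Take $g=\frac12\tanh$ and $\Omega_1=\Omega^*=0$, and sample in the $Z$ basis. With independent fair signs $x_j$, rule (5) becomes

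$$\Omega_{j+1}=\Omega_j+\tfrac1j\cosh^2(\Omega_j)\,(2x_j-\tanh\Omega_j).$$

Flipping every sign flips every iterate. Hence $\mathbb E\,\Omega_j=0$, and Assumption B.1 holds.

However, $|\Omega_2|=2$. For $t\ge2$ we have $\cosh^2t\ge1+t^2+t^4/3\ge2t^2+t$. So if $t=|\Omega_j|\ge j\ge2$, then

$$|\Omega_{j+1}|\ge\frac{\cosh^2t}{t}-t\ge t+1.$$

Thus $|\Omega_j|\ge j$ for all $j\ge2$ on every sample path, and the variance of $\Omega_j$ is at least $j^2$.

**Remark C.4 (the added term is forced).** Replace the last term of (9) by $-\frac1jK(A_j-\theta_j)$ for a constant matrix $K$, and let $\theta_j\to\Omega^*$. Then

$$J_{j+1}-J_j=\tfrac1j\big(\mathbb 1-KJ_j+o(1)\big).$$

Since $\sum1/j$ diverges, $J_j\to\mathbb 1$ is possible only if $K=\mathbb 1$.

## Appendix D: Efficiency along sample paths

Example C.3 shows that convergence of the means does not control individual runs. We now show that the averaging argument does control the runs that converge. In the commutative case this is the classical asymptotic linearity of recursive estimators; compare [6, 7].

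Let $d$ be arbitrary and $\mathcal I$ be everywhere nonsingular. Take $\Omega^*=0$, a fixed $\Omega_1$, the learning loss, and $\tilde h$ as in Appendix C. The samples $x_1,x_2,\dots$ are drawn independently from a fixed eigenbasis of $\sigma$.

The iterate $\Omega_j$ is a function of $x_{<j}$, so we may regard it as a diagonal observable on the first $j-1$ copies. For an operator-valued function $F$, write

$$F(\Omega_j)^{(j)}=\sum_{x_{<j}}|x_{<j}\rangle\langle x_{<j}|\otimes F(\Omega_j(x_{<j})).$$

Define $A_j$ by (9), with the observable $\Omega_j$ in place of $\theta_j$.

We use the martingale strong law [16, Theorem 2.18]. If $d_j$ are square-integrable martingale differences and $0<b_j\uparrow\infty$, then $\sum_{j\le n}d_j=o(b_n)$ almost surely on the event $\sum_jb_j^{-2}\,\mathbb E[|d_j|^2\mid x_{<j}]<\infty$.

**Proposition D.1.** *Write $|x\rangle=|x_1\dots x_n\rangle$. Then $\langle x|A_{n+1}|x\rangle=\Omega_{n+1}$. Almost surely on the event $\Omega_j\to0$, each component of $(A_{n+1}-B_n)|x\rangle$ has norm $o(n^{-1/2})$.*

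*Proof.* We have $\theta+S(\theta)=N(\theta)+r(\theta)$. Telescoping (9) and (5) therefore gives

$$nA_{n+1}=\sum_{j\le n}N(\Omega_j)^{(j)}+R_n,\qquad n\,\Omega_{n+1}=M_n+R_n,$$

where $R_n=\sum_{j\le n}r(\Omega_j)$ and $M_n=\sum_{j\le n}\langle x_j|N(\Omega_j)|x_j\rangle$. This proves the first claim.

Now work on the event $\Omega_j\to0$, with constants depending on the path. The martingale $M_n$ has bounded conditional variances there, so $M_n=o(n^{2/3})$. By (B1), eventually $|r(\Omega_{n+1})|\le|\Omega_{n+1}|/3$. Hence

$$|R_{n+1}|\le\big(1+\tfrac1{3n}\big)|R_n|+O(n^{-1/3}).$$

Iterating gives $R_n=O(n^{1/3}\sum_{j\le n}j^{-2/3})=O(n^{2/3})$. Thus $\Omega_n=O(n^{-1/3})$, and (B1) improves the bound to $R_n=O(n^{1/3})$.

Put $F=N-N(0)$, so that $F(\Omega_j)=O(j^{-1/3})$ and

$$n(A_{n+1}-B_n)|x\rangle=R_n|x\rangle+\sum_{j\le n}F(\Omega_j)^{(j)}|x\rangle.$$

The coefficient of $|x\rangle$ in the last sum is a martingale with conditional variances $O(j^{-2/3})$. It is $o(\sqrt n)$ by the strong law. The rest of the $j$th term is supported on strings that differ from $x$ exactly in position $j$. These remainders are mutually orthogonal, and their squared norms sum to $O(n^{1/3})$. The whole vector therefore has norm $o(\sqrt n)$. ∎
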